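# Distributed Strategy Selection under Private Budgets and Modes: The Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents can maximize a shared monotone submodular utility to within $1-1/e$ when each agent is limited in the number of strategies it selects. We ask what remains attainable when each agent instead has a cost budget, or must commit to one of $m$ operating modes. A single agent still attains $1-1/e$ in both cases, but a team does not. In the value oracle model, we prove that the approximation threshold for $m$ modes is exactly $1-(1-(1-1/e)/m)^m$. For budgets we prove that it is $0.5838\ldots$: we give a polynomial-time algorithm with ratio $0.58384$ and show that ratio $0.58390$ needs superpolynomially many queries. The best published guarantee we know of for either problem is $0.468$. Our algorithms run over any connected graph and end with local rounding. They replace each agent's fractional point by a lottery over nearly feasible points.

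## 1 Introduction

Let the agents $\mathcal A=\{1,\dots,N\}$ communicate over a connected undirected graph $\mathcal G$. Agent $i$ owns a strategy set $\mathcal P_i$ and a family $\mathcal I_i$ of admissible subsets of it. The sets $\mathcal P_i$ are disjoint, and their union $\mathcal P$ has $n$ elements. Given a value oracle for a monotone submodular $f:2^{\mathcal P}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, the team wants to solve

$$\max f(\mathcal R)\quad\text{subject to}\quad \mathcal R\cap\mathcal P_i\in\mathcal I_i,\ \ i\in\mathcal A. \tag{1}$$

We write $\mathcal R^\star$ for an optimizer and consider two classes of constraints.

* **Budgets.** Strategy $p$ costs $c_p>0$, and $\mathcal I_i$ consists of the sets of cost at most $1$. An example is a robot that deploys sensors of different weights.
* **$m$ modes.** $\mathcal I_i$ is a union of $m$ matroids. An example is a robot that travels to one of $m$ regions and deploys a fixed number of sensors there.

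The *threshold* of a class is the supremum of the ratios $\rho$ for which a randomized polynomial-time algorithm guarantees expected utility $\rho f(\mathcal R^\star)$.

When each $\mathcal I_i$ is a cardinality constraint, sequential greedy selection has ratio $1/2$ [2]. The continuous greedy algorithm has ratio $1-1/e$ [3], which is optimal [4]. Robey et al. [5] decentralized that algorithm. Rezazadeh and Kia [1], whose paper is our starting point, gave a version in which each agent selects several strategies and rounds its own fractional point. Under these constraints, a team is as well off as a single agent.

It is natural to expect the same for budgets. The ratio $1-1/e$ is attainable for one knapsack [6]. Up to an arbitrarily small loss, it is also attainable for a fixed number of knapsacks [7], even together with a matroid [8], and for any number of bins that share the same items [9]. Problem (1) with budgets is a special case of submodular generalized assignment, for which Fairstein et al. [9] conjectured the ratio $1-1/e$. See [11] for recent work on its online form. The known guarantees for (1) use the single-agent algorithm as a black box. This gives $(e-1)/(2e-1)$ inside sequential greedy [10], and $1-e^{-(1-1/e)}\approx0.468$ with the technique of [3] (see the discussion in [9]).

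In this paper we determine the threshold for modes exactly and the threshold for budgets to four decimal places.

| Local constraint | Attainable, for every $\epsilon>0$ | Not attainable |
|---|---|---|
| $m$ modes | $1-\left(1-\frac{1-1/e}{m}\right)^m-\epsilon$ | $1-\left(1-\frac{1-1/e}{m}\right)^m+\epsilon$ |
| Budget | $1-(1-\frac1e)e^{-\frac{e-2}{e-1}}-\epsilon=0.583845\ldots-\epsilon$ | $0.5839$ |

The second row also rules out the conjecture of [9] in the value oracle model. Our main contribution is the algorithm of Section 3. It uses the greedy bounds of [3, 12], the customary enumeration of costly items, and pipage rounding [15]. It also combines greedy steps with no-regret learning [13], an idea used for online problems in [14]. The hard instances of Section 4 use Vondrák's symmetry method [16] at two levels.

## 2 Preliminaries

### 2.1 Notation

Vectors are bold and are compared entrywise. We identify a set with its indicator vector and write $c(\mathbf x)=\sum_pc_p[\mathbf x]_p$. We write $t^+=\max(t,0)$, and $\mathbb E[W;E]$ for the expectation of $W$ times the indicator of the event $E$. We use the constants

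$$\alpha=1-\tfrac1e,\qquad a=\tfrac1{e-1},\qquad d=1-a,\qquad z=\ln(1+a),\qquad \lambda=z+d.$$

Their values are approximately $0.632121$, $0.581977$, $0.418023$, $0.458675$ and $0.876698$, and $1-e^{-\lambda}=0.583845\ldots$. Let

$$M(r)=e^{z-r},\qquad S(r)=M(r)-a,\qquad R(r)=\frac{M(r)}{S(r)}=\frac1{1-e^{r-1}}.$$

Then $S(0)=1$, $M(z)=1$, $S(z)=d$, and

$$1-S(r)=\frac{1-e^{-r}}{\alpha},\qquad 1-\frac{S(r+\Delta)}{S(r)}=(1-e^{-\Delta})R(r). \tag{2}$$

We delete every strategy that is inadmissible on its own, so that $f(\mathcal P)\le\sum_if(\mathcal P_i)\le nf(\mathcal R^\star)$.

### 2.2 Submodular functions

For $\mathbf x\in\mathbb R^n_{\ge0}$, let $F(\mathbf x)$ be the expected utility of the set that contains each $p$ independently with probability $\min(1,[\mathbf x]_p)$. Put $F(\mathbf y|\mathbf x)=F(\mathbf x+\mathbf y)-F(\mathbf x)$. The vector $\nabla F$ of right partial derivatives is nonnegative and nonincreasing. Hence $F$ is concave in nonnegative directions, $F(\mathbf y|\mathbf x)$ is nonincreasing in $\mathbf x$ and subadditive in $\mathbf y\ge\mathbf0$, and

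$$\mathbf y\cdot\nabla F(\mathbf x+\mathbf y)\le F(\mathbf y|\mathbf x)\le\mathbf y\cdot\nabla F(\mathbf x). \tag{3}$$

The *residual* of a random vector $\mathbf X\ge\mathbf0$ is the function $G(\mathbf y)=\mathbb E\,F(\mathbf y|\mathbf X)$. The next lemma is standard, and Appendix B derives this form of it.

**Lemma 2.1 (Greedy curves [3, 12]).** *Let $G$ be a residual.*

*(a) For $\mathcal Q\subseteq\mathcal P_i$, cost-benefit greedy gives a nondecreasing curve $\boldsymbol\gamma(b)$, $b\ge0$, supported on $\mathcal Q$, with $\boldsymbol\gamma(0)=\mathbf0$ and $c(\boldsymbol\gamma(b')-\boldsymbol\gamma(b))\le b'-b$ for $b'\ge b$. It satisfies $G(\boldsymbol\gamma(b))\ge(1-e^{-b/\beta})G(\mathcal L)$ whenever $\beta>0$, $\mathcal L\subseteq\mathcal Q$ and $c(\mathcal L)\le\beta$.*

*(b) For a matroid with polytope $\mathcal M$ and $b\in[0,1]$, continuous greedy gives $\boldsymbol\gamma(b)\in b\mathcal M$ with $G(\boldsymbol\gamma(b))\ge(1-e^{-b})G(\mathcal L)$ for every independent set $\mathcal L$.*

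By Hoeffding's inequality [17], sampling estimates each expectation we need to within $f(\mathcal R^\star)/\mathrm{poly}(n)$, with exponentially small failure probability. Lemma 2.1 then holds in polynomial time with an additive error of the same form. Our analysis adds polynomially many such inequalities with polynomially bounded weights, so the total error can be made $o(f(\mathcal R^\star))$. We omit it from the formulas.

## 3 Decentralized strategy selection by lotteries

Continuous greedy works because the team always gains at a rate of at least the marginal value of the optimum. We keep this property, but let agent $i$ grow a *random* vector $\mathbf X_i$ supported on $\mathcal P_i$. These vectors are independent, and we put $\mathbf X=\sum_i\mathbf X_i$. The agents update the tables that define their random vectors and draw the outcome only at the end.

### 3.1 Coordinating the agents

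Agent $i$ has a set $\Theta_i$ of *types*, and each type has a family of subsets of $\mathcal P_i$ called its *targets*. A type is a guess about the form of $\mathcal R^\star\cap\mathcal P_i$. Fix a small $\eta>0$ with $1/\eta$ an integer, and a sufficiently large integer $K\ge\max_i|\Theta_i|/\eta$.

A *run* starts from $\mathbf X=\mathbf0$. Each agent assigns a type to each of $K$ *slots*. In each of $K$ rounds, the agents take turns and execute one *step* for each of their slots. A step increases $\mathbf X_i$ in every outcome, or leaves it unchanged. Its *gain* is the resulting increase of $\mathbb EF(\mathbf X)$. We will design steps such that, for some $\Lambda\le1$,

$$\text{gain}\ \ge\ \frac{\Lambda}{K^2}\,\mathbb E\,F(\mathcal O|\mathbf X^+)\quad\text{for every target }\mathcal O\text{ of the slot's type}, \tag{4}$$

where $\mathbf X^+$ is the state after the step. Let $\mu=(1-\eta)\Lambda/K$.

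> **Algorithm 1.** Agent $i$ keeps a distribution $q_i$ on $\Theta_i$, initially uniform. Repeat the following $J$ times, and keep the run with the largest final value of $\mathbb EF(\mathbf X)$.
>
> 1. Agent $i$ gives each type $\theta$ at least $\lceil(1-\eta)Kq_i(\theta)\rceil$ slots, and the team performs a run.
> 2. Let $g_{it}(\theta)$ be the mean gain of agent $i$'s steps of type $\theta$ in round $t$. The agent updates $q_i$ by the Hedge rule [13], with rewards $U_i(\theta)=(1-\eta)K\sum_{t=1}^K(1+\mu)^{t-1-K}g_{it}(\theta)$.

The following result is proved in Appendix A, as are the other results of this section whose proofs are deferred.

**Proposition 3.1.** *Suppose that (4) holds, and let $\mathcal O=\bigcup_i\mathcal O_i$, where $\mathcal O_i$ is a target of agent $i$. For some $J=\mathrm{poly}(n,K)$, Algorithm 1 ends with $\mathbb EF(\mathbf X)\ge(1-e^{-\Lambda}-O(\eta))f(\mathcal O)-\eta f(\mathcal R^\star)$.*

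### 3.2 Agents with modes

The types are the modes, and the targets of a mode are its independent sets. Let $\Lambda_m=-m\ln(1-\alpha/m)\le1$ and $\Delta=\Lambda_m/K^2$. We take $\mathbf X_i=\sum_j\mathbf X_{ij}$, with one independent summand for each mode $j$. Every mode starts *closed*.

At a step of mode $j$, let $r$ be $\Delta$ times the number of later steps of that mode.

* If the mode is open, add $\boldsymbol\gamma(\Delta)$ to $\mathbf X_{ij}$.
* If it is closed, then with probability $(1-e^{-\Delta})R(r)$ open it and add $\boldsymbol\gamma(1-r)$.

Here $\boldsymbol\gamma$ comes from Lemma 2.1(b), applied to the residual of $\mathbf X$ conditioned on the mode being open or closed, respectively.

**Lemma 3.1.** *These steps satisfy (4) with $\Lambda=K^2(1-e^{-\Delta})$. Each agent can round its final vector to an admissible set without lowering the expected utility.*

*Proof.* Since $R(r)(1-e^{-(1-r)})=1$, both cases gain at least $1-e^{-\Delta}$ times the conditional marginal value of any target. This gives (4).

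An open mode ends in its matroid polytope, because its additions have total length $(1-r)+r$. Let $u_j$ be $\Delta$ times the number of steps of mode $j$. By (2), the mode ends open with probability $y_j=(1-e^{-u_j})/\alpha$. Concavity gives $\sum_jy_j\le m(1-e^{-\Lambda_m/m})/\alpha=1$.

The agent can therefore select at most one mode, choosing $j$ with probability $y_j$, and draw $\mathbf X_{ij}$ conditioned on being open. This loses nothing, since $\sum_j\mathbb EF(\mathbf X_{ij}|\mathbf Z)\ge\mathbb EF(\mathbf X_i|\mathbf Z)$ for the other agents' vector $\mathbf Z$. Randomized matroid rounding [3, 8] then gives an independent set with no loss in expectation. ∎

### 3.3 Agents with budgets

A type is now an admissible set $\mathcal B\subseteq\mathcal P_i$ with $|\mathcal B|\le\eta^{-3}$, called an *anchor*. It leaves the budget $\beta=1-c(\mathcal B)$ for the cheap strategies $\mathcal Q=\{p\in\mathcal P_i:c_p\le\eta^2\beta\}$. Its targets are the sets $\mathcal B\cup\mathcal L$ with $\mathcal L\subseteq\mathcal Q$ and $c(\mathcal L)\le\beta$.

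**Lemma 3.2.** *There are targets $\mathcal O_i$ with $f(\bigcup_i\mathcal O_i)\ge(1-\eta)f(\mathcal R^\star)$.*

Treating the anchors as unrelated modes would give only $0.468$. We instead let them share their leftover budgets. Fix an agent, and let $\mathbf Z$ be the sum of the other agents' vectors. Slot $k$ has data $\mathcal B_k,\beta_k,\mathcal Q_k$, and we order the slots so that $\beta_1\ge\dots\ge\beta_K\ge\beta_{K+1}:=0$.

**Layers.** Layer $w\in\{1,\dots,K\}$ is a portion of the budget of size $\tau_w=\beta_w-\beta_{w+1}$. Put $\tau_{kw}=\tau_w$ if $w\ge k$ and $\beta_w\ge\eta\beta_k$, and $\tau_{kw}=0$ otherwise. Then

$$(1-\eta)\beta_k\le\sum\nolimits_w\tau_{kw}\le\beta_k. \tag{5}$$

Each layer follows the lottery of Section 3.2, and we couple these lotteries. Let

$$h=\frac{\lambda}{K+1},\qquad u_k=kh,\qquad\Delta=\frac hK,\qquad\delta=1-e^{-\Delta}.$$

Number the agent's steps $s=1,\dots,K^2$, and let $k(s)$ be the slot of step $s$. Let $r_w(s)$ be $\Delta$ times the number of steps $s'>s$ with $k(s')\le w$, so that $r_w(0)=u_w$. Take independent *tickets* $\xi_s\in\{k(s),\dots,K+1\}$ with

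$$\mathbb P[\xi_s\le w]=\delta R(r_w(s)),\qquad k(s)\le w\le K.$$

The *level* is $\zeta_s=\min(K+1,\xi_1,\dots,\xi_s)$, and $\zeta_*$ is its final value. Layer $w$ is *open* after step $s$ if $\zeta_s\le w$. By (2), the ticket laws are well defined and

$$\mathbb P[\xi_{s+1},\dots,\xi_{s'}>w]=\frac{S(r_w(s))}{S(r_w(s'))}. \tag{6}$$

When step $s$ is under discussion, the *history* is $H=(\zeta_0,\dots,\zeta_{s-1})$, and $H\vee k$ is its entrywise maximum with $k$.

**Placing the anchors.** The agent takes at most one anchor, at a random step $\ell$. We let $\ell$ depend on all the tickets, including later ones, so that the anchor fits the final level.

**Lemma 3.3.** *One can choose $\ell$ so that, for every step $s$ with slot $k$, the event $\{\ell=s\}$ is a disjoint union of three events with the following properties.*

*(a) $\mathsf T_s\subseteq\{\zeta_{s-1}=\zeta_*=k\}$, and $\mathbb P[\mathsf T_s,\,H=H_0]=a\delta\,\mathbb P[H\vee k=H_0]$ for every history $H_0$ ending at level $k$.*

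*(b) $\mathsf W_s\subseteq\{\zeta_{s-1}>k=\zeta_s=\zeta_*\}$, and $\mathbb P[\mathsf W_s\mid H]=\delta M(r_k(s-1))$ whenever $\zeta_{s-1}>k$.*

*(c) $\mathsf V_s\subseteq\{\zeta_*=K+1\}$, and $\mathbb P[\mathsf V_s]=\delta(1-M(u_k))^+$.*

**Partners.** On histories with layer $k$ open, $\mathsf T_s$ collects only a fraction $a$ of the anchor's marginal value. Part of the rest must come from $\mathsf W_s$. The histories in $\mathsf W_s$ may, however, hold other strategies that make the anchor redundant. To correct for this, we pair each history with another one and give it a small multiple of what that partner holds.

Call a slot $k$ *upper* if $u_k<z$, and *lower* otherwise.

* For a lower slot, let $\phi_k=aS(u_k)/(1-S(u_k))$ and $\omega_k=k$.
* For an upper slot, let $\phi_k=d$, and let $\omega_k$ be the largest $\omega\le K$ with $aS(u_\omega)\ge d(1-S(u_k))$.

In the second case every $\omega$ with $u_\omega\le z$ qualifies. Thus $\omega_k\ge k$ always, and $u_w>z$ for all $w>\omega_k$.

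Suppose that layer $k=k(s)$ is open in $H$, and that $H$ opened layer $\omega_k$ at step $\sigma$. The *partner* $H'$ agrees with $H$ before step $\sigma$. From step $\sigma$ on, it uses fresh tickets conditioned to exceed $\omega_k$. Its law given $H$ depends only on $H\vee\omega_k$.

> **Algorithm 2 (step $s$, with $k=k(s)$).** Each $\boldsymbol\gamma$ is a curve from Lemma 2.1(a) on $\mathcal Q_k$. Perform the following operations in order.
>
> 1. *Anchor.* On $\{\ell=s\}$, add $\mathcal B_k$.
> 2. *Fill.* On $\mathsf V_s$, add $\boldsymbol\gamma(\beta_k)$, computed for the residual of $\mathbf Z+\mathcal B_k$.
> 3. *Jump.* For each $\zeta$, compute $\boldsymbol\gamma$ for the residual of $\mathbf Z+\mathbf x(H)+\mathcal B_k$ given $\zeta_{s-1}=\zeta$. On $\{\zeta_s<\zeta_{s-1}=\zeta\}$, give the layers $w=\zeta-1,\zeta-2,\dots,\zeta_s$ consecutive pieces of this curve, of lengths $\tau_{kw}(1-r_w(s))$.
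> 4. *Drift.* For each $w\ge k$ in turn, on $\{\zeta_{s-1}\le w\}$, add $\boldsymbol\gamma(\Delta(1-\varrho_{sw})\tau_{kw})$ to layer $w$. Use the residual of the current $\mathbf X+\mathcal B_k$ given that event, and
> $$\varrho_{sw}=\min\Big\{1,\ \frac{\alpha(1-M(u_k))^+}{\mathbb P[\zeta_{s-1}\le w]}\Big\}.$$
> 5. *Repair.* On $\{\zeta_{s-1}\le k\}$, add $\delta\phi_k\,\mathbb E[\mathbf Y^w\mid H]$ to each layer $w$.

Here $\mathbf x(H)$ is the total content of the layers before the step. It is determined by $H$ and excludes the anchor and the fill. If layer $w$ is closed before step $\sigma$, then $\mathbf Y^w$ is the sum of the jump and repair vectors that the partner $H'$ holds in layer $w$. Otherwise $\mathbf Y^w=\mathbf0$. We put $\mathbf Y=\sum_w\mathbf Y^w$. Operations on events of probability zero are skipped.

**Lemma 3.4.** *If layer $k=k(s)$ is open in $H$, then $\mathbf x(H\vee k)\le\mathbf x(H)$ and $\mathbf x(H')\le\mathbf x(H)+\mathbf Y$. Conditioned on this event, $H'$ has the law of $H$ given $\zeta_{s-1}>\omega_k$.*

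**Proposition 3.2 (Gain).** *Algorithm 2 satisfies (4) with $\Lambda=(1-\eta)K^2\delta$.*

The fill lets us slow the drift by the factor $1-\varrho_{sw}$. The next result shows that the budget saved in this way pays for all the repairs.

**Proposition 3.3 (Cost).** *In every outcome, closed layers are empty, and the final content of an open layer $w$ costs at most $(1+O(1/K))\tau_w$. The implied constant is absolute.*

#### 3.3.1 Local pipage rounding

The agent draws its tickets and $\ell$. If $\zeta_*=k\le K$, its anchor, if it has one, is $\mathcal B_k$. For large $K$, the rest of its vector costs at most $(1+\eta)\beta_k$. Each strategy in a layer $w$ came from a slot $j$ with $\beta_w\ge\eta\beta_j$, so it costs at most $\eta^2\beta_j\le\eta\beta_w\le\eta\beta_k$. The same bounds hold on $\mathsf V_s$ with $k=k(s)$. In all other outcomes the vector is zero.

The agent multiplies the non-anchor part by $1-2\eta$ and caps all entries at $1$. By concavity, the team keeps a fraction $1-2\eta$ of its value. While two entries $p,p'$ are fractional, the agent makes a mean-zero random move along $\mathbf 1_p/c_p-\mathbf 1_{p'}/c_{p'}$ that makes one of them integral. This preserves the cost. It does not lower the expected value, because $F$ is convex along such a direction within the unit cube. The last fractional entry is rounded up. The resulting set costs at most $(1-\beta_k)+(1-\eta)\beta_k+\eta\beta_k=1$.

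### 3.4 Implementation and guarantee

The law of $\mathbf X_i$ has a description of polynomial size. For modes it consists of two vectors per step. For budgets, fill vectors are indexed by $s$, jump vectors by $(s,\zeta_{s-1},w)$, drift vectors by $(s,w)$, and repair vectors by $(s,\sigma,\zeta_{\sigma-1},w)$.

Each repair vector is a linear combination of earlier table entries. Its coefficients are probabilities of events that involve a bounded number of times of the Markov chain $H'$, so they can be computed in polynomial time. The proof of Lemma 3.3 gives the conditional law of $\ell$ explicitly.

The agents take turns by passing a token that carries their tables along a closed walk in $\mathcal G$. Each agent samples $\mathbf Z$ from these tables. The choice of types, the greedy curves, the Hedge updates and the rounding are all computed locally.

**Theorem 3.1 (Attainable ratios).** *For every fixed $\epsilon>0$, there is a distributed randomized polynomial-time algorithm that returns a feasible set $\bar{\mathcal R}$ for (1) with*

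$$\mathbb Ef(\bar{\mathcal R})\ge\begin{cases}\big(1-(1-\alpha/m)^m-\epsilon\big)f(\mathcal R^\star)&\text{for $m$ modes},\\[2pt] \big(1-e^{-\lambda}-\epsilon\big)f(\mathcal R^\star)&\text{for budgets}.\end{cases}$$

*Proof.* For modes, combine Proposition 3.1 and Lemma 3.1, where $\Lambda\to\Lambda_m$ as $K\to\infty$. For budgets, combine Propositions 3.1–3.3, Lemma 3.2 and Section 3.3.1, where $K^2\delta\to\lambda$. There are $n^{O(\eta^{-3})}$ anchors, so $K$ is polynomial. In both cases take $\eta$ to be a small multiple of $\epsilon$. ∎

## 4 Worst-case examples

**Theorem 4.1 (Unattainable ratios).** *Fix $m$ and $\epsilon>0$. An algorithm with ratio $1-(1-\alpha/m)^m+\epsilon$ for $m$ modes, or with ratio $0.5839$ for budgets, needs $e^{\Omega(\sqrt n)}$ value queries. This holds even for centralized randomized algorithms.*

We build the examples from polynomials $\Psi$ with nonnegative coefficients and $\Psi(\mathbf1)=1$. The variables lie in $[0,1]$ and come in pairs $(x_j,y_j)$. Each pair has a weight $q_j\in(0,1)$ and an average $\bar x_j=q_jx_j+(1-q_j)y_j$. The *diagonal* is the set where $x_j=y_j$ for all $j$. We call $\Psi$ *balanced* if $(1-q_j)\partial_{x_j}\Psi=q_j\partial_{y_j}\Psi$ on the diagonal for all $j$. For example, $\Psi_D=xy^{D-1}$ is balanced for the weight $1/D$.

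Lemma B.2 gives an arbitrarily close approximation $\hat\Psi$ of a balanced $\Psi$ with two properties. Near the diagonal, it depends only on the averages. Substituting nonincreasing supermodular set functions into it gives another such function.

A *block* consists of $DN$ strategies, with a hidden uniformly random subset of size $N$. Its *miss* is $\hat\Psi_D(x,y)$, where $x$ and $y$ are the unselected fractions of the hidden subset and of the rest. Below, $o(1)$ denotes errors that vanish as $D$ grows and the approximations become finer. We fix those choices and then let $N$ grow.

**Modes.** Each of $N$ agents has $m$ blocks and may select up to $N$ strategies from any one of them. One block of each agent is secretly marked, uniformly at random. Let $x$ and $y$ be the mean misses of the marked and the unmarked blocks. Put $f=1-\hat\Psi_m(x,y)$, or $f=1-x$ when $m=1$.

**Budgets.** Let $q=13/25$ and $p=12/25$, and let $25$ divide $D$. There are two classes of $N$ agents. Every agent has one block of strategies of cost $1/N$. It also has *heavy* strategies of cost $1$, with $pD$ of them in class 1 and $qD$ in class 2. A random fraction $q$ of class 1 and a random fraction $p$ of class 2 are secretly marked. Each unmarked agent has one hidden heavy strategy, chosen uniformly.

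For class $j\in\{1,2\}$, let $(x_j,y_j)$ be the mean misses of its marked and unmarked agents. Let $(x_{j+2},y_{j+2})$ be the unselected fractions of its hidden and its other heavy strategies. The four pairs have weights $q,p,1/D,1/D$. Put $f=1-\hat\Psi$, where

$$\begin{aligned}W\Psi={}&w_0\,x_3y_3^{D-1}+3(qx_1y_3+py_1x_3)y_3^{pD-1}\\&+w_2(qx_1y_2+py_1x_2)+(qx_1y_4+py_1x_4)y_4^{pD-1}.\end{aligned}$$

Here $W=w_0+w_2+4$, and $w_0,w_2>0$ are chosen below. Differentiation shows that each of the four terms is balanced.

*Proof of Theorem 4.1.* In both examples $f$ is normalized, monotone and submodular. Selecting the hidden subsets of the marked blocks, together with the hidden heavy strategies, is feasible. It makes every $x$-variable $o(1)$, so $f(\mathcal R^\star)=1-o(1)$.

Define $f_0$ by replacing both variables of every pair by their average, both within the blocks and in the outer function. Then $f_0$ does not depend on the hidden choices. For a fixed set $\mathcal R$, apply Hoeffding's inequality, which also holds for sampling without replacement, first to the blocks and then to the outer pairs. It gives $f(\mathcal R)=f_0(\mathcal R)$ with probability $1-e^{-\Omega(N)}$.

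Fix the algorithm's random bits and run it on $f_0$. Suppose it makes fewer than $e^{c'N}$ queries, for a small constant $c'>0$. A union bound over its queries and its output shows that, with high probability, it behaves identically on $f$ and obtains the same value. Since $n=O(N^2)$, it remains to bound $f_0$ on feasible sets.

With at most $N$ strategies selected, a block has miss at least $1/e-o(1)$ under $f_0$. An untouched block has miss $1$. For modes, the mean miss is therefore at least $1-\alpha/m-o(1)$, which proves the first claim.

For budgets, let $s$ and $t$ be the fractions of the two classes that select a heavy strategy, and let $V(s)=1-\alpha(1-s)$. Then $f_0\le1-\Gamma(s,t)/W+o(1)$, where

$$\Gamma(s,t)=w_0e^{-s/p}+V(s)\big[3e^{-s}+w_2V(t)+e^{-pt/q}\big].$$

Put $s_0=S(q\lambda)$ and $t_0=S(p\lambda)$, so that $V(s_0)=e^{-q\lambda}$ and $V(t_0)=e^{-p\lambda}$. Choose $w_2$ and then $w_0$ to make $(s_0,t_0)$ stationary. This gives $w_2=0.9580\ldots$, $w_0=0.9329\ldots$ and $W>5.89$.

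The bracket is convex in $t$, so $t_0$ minimizes it for every $s$. Next, $w_0/p^2>4$, and the tangent to the exponential at $s=1/2$ gives

$$e^s\,\partial_s^2\Gamma\ge4e^{-13s/12}-3(3\alpha-1-\alpha s)\ge0.89-0.64s>0\qquad(0\le s\le1).$$

Hence $(s_0,t_0)$ is a global minimizer.

We have $s_0=p\lambda+\varepsilon_1$ and $t_0=q\lambda+\varepsilon_2$, where $\varepsilon_1$ and $\varepsilon_2$ are the values of $e^x-1-x$ at $x=z-q\lambda$ and $x=z-p\lambda$. Thus $\varepsilon_1<4\cdot10^{-6}$ and $\varepsilon_2<7.3\cdot10^{-4}$. It follows that

$$\frac{\Gamma(s_0,t_0)}W=e^{-\lambda}\,\frac{w_0e^{-\varepsilon_1/p}+3e^{-\varepsilon_1}+w_2+e^{-p\varepsilon_2/q}}W>e^{-\lambda}(1-0.00012)>0.416104.$$

So $f_0<0.583896+o(1)$ on feasible sets. ∎

## 5 Conclusion

A team can be strictly worse off than a single agent once the local constraints go beyond matroids. With $m$ modes the threshold is exactly $1-(1-(1-1/e)/m)^m$. It falls from $0.632$ at $m=1$ to $0.532$ at $m=2$ and tends to the black-box guarantee $0.468\ldots$. With budgets the threshold is $0.5838\ldots$. Our two bounds for budgets differ by about $5\cdot10^{-5}$, and we have not determined the exact constant. The budget algorithm takes time $n^{O(\epsilon^{-3})}$, so a practical version also remains open.

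## Appendix A: Proofs for Section 3

**Proof of Proposition 3.1.** The slots suffice because $|\Theta_i|\le\eta K$, and every type receives one because Hedge keeps $q_i>0$. In a given run, let $V_t=\mathbb EF(\mathbf X)$ after round $t$, and let $\theta_i$ be a type with target $\mathcal O_i$. Gains are nonnegative, so

$$V_t-V_{t-1}\ge(1-\eta)K\sum\nolimits_i\sum\nolimits_\theta q_i(\theta)g_{it}(\theta).$$

Marginal values only decrease during a round. Hence (4) and subadditivity give

$$(1-\eta)K\sum\nolimits_ig_{it}(\theta_i)\ge\mu\,(f(\mathcal O)-V_t).$$

Add these inequalities, multiply by $(1+\mu)^{t-1-K}$ and sum over $t$. The sum telescopes to

$$V_K\ge\big(1-(1+\mu)^{-K}\big)f(\mathcal O)-\sum\nolimits_i\big(U_i(\theta_i)-q_i\cdot U_i\big).$$

Agent $i$'s gains total at most $f(\mathcal P_i)$, so its rewards lie in $[0,Kf(\mathcal P_i)]$. For any sequence of such rewards, Hedge has average regret $O\big(Kf(\mathcal P_i)\sqrt{\ln|\Theta_i|/J}\big)$ against every fixed type [13]. For polynomial $J$, these regrets add up to at most $\eta f(\mathcal R^\star)$. Averaging over the runs and using $(1+\mu)^{-K}\le e^{-\Lambda}+O(\eta)$ proves the claim. ∎

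**Proof of Lemma 3.2.** Sort each $\mathcal R^\star\cap\mathcal P_i$ by decreasing cost and cut it into consecutive groups of $\eta^{-2}$ strategies. By submodularity, there is a $j\le1/\eta$ such that deleting every agent's $j$th group loses at most $\eta f(\mathcal R^\star)$. Let $\mathcal B$ consist of an agent's earlier groups and $\mathcal L$ of its later ones. If $p\in\mathcal L$, the deleted group is full and costs at least $\eta^{-2}c_p$. That group costs at most $\beta$, so $c_p\le\eta^2\beta$. ∎

**Proof of Lemma 3.3.** Fix $k$ and a step $\sigma$ with $k(\sigma)\le k$. Condition on a history before $\sigma$ in which layer $k$ is closed. Put $r=r_k(\sigma)$ and $r'=r_{k-1}(\sigma)$, with $r_0=0$. Layer $k$ opens at $\sigma$ with probability $\delta R(r)$, and in that case $H\vee k$ is constant from then on.

If $k(\sigma)<k$, then by (6) the probability that the layer opens at $\sigma$ and that $\zeta_*=k$ is

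$$\delta\big(R(r)-R(r')\big)S(r')=\delta R(r)\cdot a\big(e^{r-r'}-1\big).$$

Slot $k$ has $(r-r')/\Delta$ later steps $s$, and property (a) asks for mass $\delta R(r)\cdot a\delta$ for each of them. Since $\delta\le\Delta$, enough mass is available.

If $k(\sigma)=k$, the available probability is $\delta R(r)S(r')$. This exceeds the previous expression by $\delta M(r')\ge\delta M(r_k(\sigma-1))$, and the excess provides $\mathsf W_\sigma$.

Different choices of $k$, $\sigma$ and the earlier history use disjoint events. Finally, the events $\mathsf V_s$ need total mass at most

$$\sum\nolimits_kh\,(1-M(u_k))^+\le\int_z^\lambda(1-M(y))\,dy=S(\lambda)\le S(u_K)=\mathbb P[\zeta_*=K+1].\qquad∎$$

**Proof of Lemma 3.4.** At every time, a layer that is open in $H\vee k$ or in $H'$ is also open in $H$. So $H$ receives every drift vector that either of them receives.

A jump of $H\vee k$ is an initial part of the simultaneous jump of $H$. A repair of $H\vee k$ belongs to a slot $j\ge k$. It is determined by $(H\vee k)\vee\omega_j=H\vee\omega_j$, so $H$ receives it too. This proves the first inequality.

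For the second, $\mathbf Y$ covers the jumps and repairs of $H'$ in all layers that are closed before $\sigma$. Consider a layer $w$ opened before $\sigma$. Its jump vector is common to $H$ and $H'$. Suppose a repair of $H'$, for a slot $j$, has a nonzero part in layer $w$. Then $H'$ opened layer $\omega_j$ no later than layer $w$, hence before $\sigma$. So $H'\vee\omega_j=H\vee\omega_j$. Layer $j$ is open in $H$ whenever it is open in $H'$, so $H$ receives the same repair.

Finally, given that layer $k$ is open and given $\sigma$, the tickets before $\sigma$ are independent and conditioned only to exceed $\omega_k$. The fresh tickets have the same property. ∎

**Proof of Proposition 3.2.** Fix a step $s$ with slot $k$ and a target $\mathcal B_k\cup\mathcal L$. With $\Phi=F(\mathcal L|\mathbf X^++\mathcal B_k)$, we have

$$F(\mathcal B_k\cup\mathcal L|\mathbf X^+)\le F(\mathcal B_k|\mathbf X^+)+\Phi.$$

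We bound the two terms separately.

*Fill, jump and drift together gain at least $(1-\eta)\delta\,\mathbb E\Phi$.* We may assume $\beta_k>0$, since otherwise $\mathcal L=\emptyset$. Put $t_w=\tau_{kw}/\beta_k$.

An outcome that jumps at step $s$ holds no earlier anchor or fill, by Lemma 3.3. Also, $\xi_s$ is independent of $H$. The conditional gain of a jump is therefore at least its value under the residual used in operation 3. Since $\sum_wt_w\le1$, concavity gives

$$1-\exp\Big(-\sum_{\xi_s\le w<\zeta_{s-1}}t_w(1-r_w(s))\Big)\ge\sum_{\xi_s\le w<\zeta_{s-1}}\frac{t_w}{R(r_w(s))}.$$

By Lemma 2.1 and the law of $\xi_s$, the jump gains at least $\delta\sum_wt_w\mathbb E[\Phi;\zeta_{s-1}>w]$.

Since $1-e^{-\Delta t}\ge\delta t$ on $[0,1]$, the drift gains at least $\delta\sum_wt_w(1-\varrho_{sw})\mathbb E[\Phi;\zeta_{s-1}\le w]$.

The fill gains at least $\delta\alpha(1-M(u_k))^+\,\mathbb EF(\mathcal L|\mathbf Z+\mathcal B_k)$. We have $\Phi\le F(\mathcal L|\mathbf Z+\mathcal B_k)$, and $\mathbf Z$ is independent of the agent's tickets. By the definition of $\varrho_{sw}$, the fill thus gains at least $\delta\sum_wt_w\varrho_{sw}\mathbb E[\Phi;\zeta_{s-1}\le w]$. Adding the three bounds and using (5) proves the claim.

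*Anchor and repair together gain at least $\delta\,\mathbb EF(\mathcal B_k|\mathbf X^+)$.* Put $r=r_k(s-1)$ and $\pi=\mathbb P[\zeta_{s-1}>k]=S(u_k)/S(r)$. Define the following conditional means.

* $A$ is the mean of $F(\mathcal B_k|\mathbf X^+)$ given that layer $k$ is open in $H$.
* $E$ is the mean of $F(\mathbf Y|\mathbf X^+)$ given the same event.
* $C_w$ is the mean of $F(\mathcal B_k|\mathbf Z+\mathbf x(H))$ given that layer $w$ is closed in $H$.

Both $A$ and $C_w$ are at most $C_*=\mathbb EF(\mathcal B_k|\mathbf Z)$. It suffices to gain $\delta[(1-\pi)A+\pi C_k]$.

By (3), the repair gains at least $\delta\phi_k(1-\pi)E$. With Lemmas 3.3 and 3.4, the two operations together gain at least $\delta$ times

$$a(1-\pi)A+M(r)\pi C_k+(1-M(u_k))^+C_*+\phi_k(1-\pi)E. \tag{7}$$

Moreover, $F(\mathcal B_k|\mathbf X^+)\le F(\mathbf Y|\mathbf X^+)+F(\mathcal B_k|\mathbf X^++\mathbf Y)$. Lemma 3.4 turns this into the first relation below, and the second is a direct calculation:

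$$A\le E+C_{\omega_k},\qquad a(1-\pi)+M(r)\pi=M(u_k). \tag{8}$$

There are three cases.

1. *The slot is lower and $M(r)\le1$.* The first two terms of (7) fall short by $d(1-\pi)A+(1-M(r))\pi C_k$. By (8), this is at most $(1-M(u_k))C_*$.

2. *The slot is lower and $M(r)>1$.* The coefficient of $C_k$ has the surplus
$$\psi=(M(r)-1)\pi=d(1-\pi)-(1-M(u_k)).$$
Since $1-\pi\le1-S(u_k)$, we have $\psi\le\phi_k(1-\pi)$. By (8), the surplus and the last term of (7) supply $\psi A$. The third term supplies at least $(1-M(u_k))A$. Together these give the missing $d(1-\pi)A$.

3. *The slot is upper.* Write $\omega=\omega_k$. Now $d<S(u_k)\le S(r)\le1$, so
$$M(r)-1=S(r)-d\ge a\,\frac{S(r)-S(u_k)}{1-S(u_k)}.$$
Also $\pi C_k\ge\mathbb P[\zeta_{s-1}>\omega]\,C_\omega\ge S(u_\omega)C_\omega/S(r)$. The choice of $\omega$ then gives $(M(r)-1)\pi C_k\ge d(1-\pi)C_\omega$. By (8), adding the last term of (7) gives the missing $d(1-\pi)A$. ∎

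**Proof of Proposition 3.3.** Every operation adds only to open layers. Fix a layer $w$ with $\tau_w>0$, put $u=u_w$, and measure cost in units of $\tau_w$. For a step $s$ in round $t$, put $v(s)=1-t/K$. Then $uv(s)\le r_w(s)\le uv(s)+h$.

Suppose the layer opens at step $\sigma$, and let $v_0=v(\sigma)$. Its jump costs at most $1-r_w(\sigma)$. Its drift costs at most $r_w(\sigma)-\Delta\sum\varrho_{sw}$, where the sum runs over $s>\sigma$ with $k(s)\le w$. If $u\le z$, the layer receives no repairs and we are done. So let $u>z$. We use the functions $I,P,\phi,\nu,\kappa$ of Lemma B.1.

*Savings.* By (6) and Lemma B.1(c),

$$\varrho_{sw}\ge(1-M(u_{k(s)}))^+\,\frac{\kappa(v(s))}{4u}.$$

The cap at $1$ does not matter, as the right side is at most $0.342\cdot3.25/(4z)<1$. Summing over the rounds after $\sigma$ gives

$$\Delta\sum\varrho_{sw}\ge\frac{I(u)}{4u}\int_0^{v_0}\kappa(v)\,dv-O(1/K). \tag{9}$$

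*Repairs.* Assume for now that every partner has received repairs of cost at most $\Xi=0.023$ in layer $w$. Slot $k$ contributes to layer $w$ only if $\omega_k<w$ and layer $\omega_k$ also opened at step $\sigma$.

A partner that opens layer $w$ at step $s'$ holds jump and repair vectors there of cost at most $1+\Xi-uv'$, where $v'=v(s')$. The probability of this opening is the same for every later step of slot $k$, and there are at most $Kv'+1$ such steps. By (6), these probabilities sum over $s'$ to at most

$$1-\frac{S(r_w(\sigma-1))}{S(r_{\omega_k}(\sigma-1))}=P(u_{\omega_k},u,v_0)+O(1/K).$$

Since $v'(1+\Xi-uv')\le(1+\Xi)^2/(4u)$, the repairs of slot $k$ cost at most

$$h\phi_k\Big[\frac{(1+\Xi)^2}{4u}P(u_{\omega_k},u,v_0)+O(1/K)\Big].$$

The sums over $k$ are Riemann sums of uniformly Lipschitz functions, because $S\ge S(\lambda)>0.07$ on $[0,\lambda]$ and $P$ vanishes at $y=u$. The lower slots give $\int_z^u\phi P\,dy$. For an upper slot at $x=u_k$, the point $u_{\omega_k}$ is within $h$ of the solution $y$ of $aS(y)=d(1-S(x))$. Changing variables from $x$ to $y$ turns the weight $d$ into $aM(y)/M(x)=\nu(y)-\phi(y)$. Hence

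$$\text{repair cost}\le\frac{(1+\Xi)^2}{4u}\int_z^u\nu(y)P(y,u,v_0)\,dy+O(1/K). \tag{10}$$

A partner receives repairs only from lower slots, so its own bound has $\phi$ in place of $\nu$. By Lemma B.1(a), that bound is at most $1.023^2\cdot0.0218+O(1/K)<\Xi$ for large $K$. Each repair uses only vectors from earlier steps, so induction on the step justifies the assumption.

*Comparison.* By (9), (10) and Lemma B.1(b), it remains to check that

$$1.023^2\,v_0\,(1.582+0.818v_0)\le\int_0^{v_0}\kappa(v)\,dv.$$

Both sides vanish at $0$. At $v_0=\frac14,\frac12,\frac34,1$, the left side is below $0.468$, $1.042$, $1.724$, $2.512$. The right side equals $0.49$, $1.07$, $1.73$, $2.5425$. Between these points the left side is convex and the right side is linear. ∎

## Appendix B: Auxiliary results

**Proof of Lemma 2.1.** For (a), repeatedly add the unused element of $\mathcal Q$ with the largest marginal gain per unit cost. Let $\boldsymbol\gamma(b)$ be the initial part of this sequence of cost $b$, with the last element taken fractionally. Let $g(b)$ interpolate $G(\boldsymbol\gamma(b))$ linearly between whole elements. Concavity gives $G(\boldsymbol\gamma(b))\ge g(b)$. Submodularity gives $g'\ge(G(\mathcal L)-g)/\beta$, and integrating proves the bound. If $\mathcal Q$ is exhausted, the curve stays constant at a value of at least $G(\mathcal L)$.

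For (b), run continuous greedy [3] for time $b$ on the multilinear extension of the monotone submodular set function $\mathcal L\mapsto G(\mathcal L)$. That extension is at most $G$ on the unit cube, because $G$ is concave in each coordinate. ∎

**Lemma B.1.** *For $z\le y\le u\le\lambda$ and $v\in[0,1]$, put $t=1-M(y)$ and*

$$I(u)=\int_z^u(1-M(y))\,dy,\qquad P(y,u,v)=1-\frac{S(uv)}{S(yv)},$$

$$\phi(y)=\frac{a(d-t)}{a+t},\qquad\nu(y)=\phi(y)+\frac{ad(1-t)}{d+at}.$$

*Let $\kappa(v)$ equal $1.96,\ 2.32,\ 2.64,\ 3.25$ on the four successive quarters of $[0,1]$. Then:*

*(a) $\int_z^u\phi P\,dy\le I(u)\le0.0218\cdot4u$.*

*(b) $\int_z^u\nu P\,dy\le v(1.582+0.818v)\,I(u)$.*

*(c) $1-S(u)/S(uv)\le4\alpha u/\kappa(v)$.*

*Proof.* By (2), $P=R(yv)(1-e^{-(u-y)v})$.

(a) We have $\phi(y)R(y)=aM(y)/(a+t)\le M(y)$. So $\phi P\le M(y)(u-y)$, whose integral is $I(u)$. The ratio $I(u)/u$ is increasing, and $I(\lambda)/(4\lambda)=0.02177\ldots$.

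(b) Both sides vanish at $u=z$, so we compare their derivatives in $u$. The function $v\mapsto R(yv)e^{-(u-y)v}$ is a positive sum of exponentials and hence convex. Therefore

$$\partial_uP=vR(yv)e^{-(u-y)v}\le v\big[(1-v)R(0)+vR(y)e^{y-u}\big].$$

We have $R(0)<1.582$. The two terms of $\nu$ are at most $dM(y)$ and $aM(y)$, so $\nu\le M$. Also $I'(u)=\int_z^uM\,dy=\int_z^ue^{y-u}dy$. It thus suffices to show that

$$\int_z^u\big(\nu(y)R(y)-2.4\big)e^{y-z}\,dy\le0. \tag{11}$$

In terms of $t\in[0,0.3417]$,

$$\nu R=\frac{a(1-t)}{a+t}+\frac{ad(1-t)^2}{(d+at)(d-t)}.$$

By partial fractions, this is a constant plus positive multiples of $1/(a+t)$, $1/(d+at)$ and $1/(d-t)$, so it is convex. Its values at $t=0,\ 0.2,\ 0.3,\ 0.3417$ are below $2.40,\ 1.94,\ 2.17,\ 2.66$.

Hence $\nu R-2.4$ is nonpositive for $t\le0.3$, at most $-0.23$ on $[0.2,0.3]$, and at most $0.26$ afterwards. Since $e^{y-z}=1/(1-t)$, the last two intervals have weights above $0.178$ and below $0.091$, respectively. As $0.23\cdot0.178>0.26\cdot0.091$, (11) follows.

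(c) The left side decreases in $v$, so it suffices to check the left endpoint of each quarter. By (2) and the inequality $x/(1-e^{-x})\ge1+x/2$,

$$\frac{4\alpha u}{1-S(u)/S(uv)}\ge4\alpha\big(1-e^{uv-1}\big)\Big(\frac1{1-v}+\frac u2\Big).$$

The right side is log-concave in $u$, so its minimum is at $u=z$ or $u=\lambda$. Its values there, rounded down, are as follows.

| | $v=0$ | $v=1/4$ | $v=1/2$ | $v=3/4$ |
|---|---|---|---|---|
| $u=z$ | 1.964 | 2.320 | 3.028 | 5.144 |
| $u=\lambda$ | 2.298 | 2.427 | 2.649 | 3.254 |

Each entry is at least $\kappa(v)$. ∎

**Lemma B.2 (Smoothing, after [16]).** *Let $\Psi$ be balanced and let $\epsilon>0$. There is a nonnegative $C^2$ function $\hat\Psi$ with $\hat\Psi(\mathbf1)=1$ and $|\hat\Psi-\Psi|\le\epsilon$ that depends only on the averages in a neighborhood of the diagonal. Substituting nonincreasing supermodular set functions with values in $[0,1]$ into $\hat\Psi$ gives a set function with the same three properties.*

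*Proof.* Let $\Pi$ replace both variables of each pair by their average. Put $E=\Psi\circ\Pi-\Psi$ and $r=\|\mathbf x-\Pi\mathbf x\|$. Balance gives $|E|=O(r^2)$ and $\|\nabla E\|=O(r)$.

For small $\epsilon'>0$, choose a smooth $\chi(r)\in[0,1]$ that equals $1$ near $0$, vanishes for $r\ge\epsilon'$, and has $|r\chi'|,|r^2\chi''|\le\epsilon'$. A slowly varying function of $\ln r$ will do. The first and second partial derivatives of $\Psi+\chi E$ are then within $O(\epsilon')$ of convex combinations of those of $\Psi$ and $\Psi\circ\Pi$, which are nonnegative. Adding $C\epsilon'(1+\sum_j\bar x_j)^2$, for a large constant $C$, makes them all nonnegative. Dividing by the value at $\mathbf1$ gives $\hat\Psi$.

Let $\mathbf m(\mathcal R)$ be the vector of substituted set functions. Adding a strategy $p$ lowers $\hat\Psi(\mathbf m(\mathcal R))$ by

$$\int_0^1\nabla\hat\Psi\big(t\,\mathbf m(\mathcal R)+(1-t)\,\mathbf m(\mathcal R\cup\{p\})\big)\cdot\big(\mathbf m(\mathcal R)-\mathbf m(\mathcal R\cup\{p\})\big)\,dt.$$

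Both factors are nonnegative and nonincreasing in $\mathcal R$, which proves the last claim. ∎

## References

[1] N. Rezazadeh and S. S. Kia. Distributed strategy selection: A submodular set function maximization approach. arXiv:2107.14371, 2021.

[2] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Study* 8, 1978.

[3] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[4] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3, 1978.

[5] A. Robey, A. Adibi, B. Schlotfeldt, G. J. Pappas and H. Hassani. Optimal algorithms for submodular maximization with distributed constraints. arXiv:1909.13676, 2019.

[6] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32, 2004.

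[7] A. Kulik, H. Shachnai and T. Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940, 2011.

[8] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

[9] Y. Fairstein, A. Kulik, J. Naor, D. Raz and H. Shachnai. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224, 2020.

[10] P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

[11] M. Klimm and M. Knaack. Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520, 2026.

[12] L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Math. Oper. Res.* 7, 1982.

[13] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 1997.

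[14] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

[15] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
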